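# Spontaneous Symmetry Breaking in Two-Layered ReLU Networks: Convergence from Random Initialization and a Sharp Noise Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a two-layered ReLU network with $K$ nodes and Gaussian input, trained by population gradient flow. The teacher has $K$ orthonormal weights, the cyclic shifts of one vector $w^*$, and the student starts from the cyclic shifts of one vector $w^0$. Tian (2017) proved convergence for a two-parameter family of $w^0$ built from $w^*$. He conjectured that noise can be added, and hoped for an initialization independent of $w^*$. We settle both questions in this model for large $K$. With Gaussian noise added to $w^0$, there is a sharp threshold at signal-to-noise ratio $\sqrt{(8/\pi)\log K}$. Above it, the flow converges to $w^*$ with probability tending to one. Below it, and in particular from pure noise, the flow recovers the teacher up to a permutation with probability tending to $1/2$. One of the two runs from $\pm w^0$, with $w^0$ pure noise, succeeds with probability tending to one. We also determine, from $w^0$, which solution is selected and when.

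## 1. Introduction

A student network trained from random weights must decide which of its nodes will learn which teacher node. The loss treats all assignments alike, so the dynamics has to break the symmetry. We study how it does so for

$$g(\mathbf x)=\sum_{j\in\mathbb Z_K}\mathrm{ReLU}(\mathbf w_j^\top \mathbf x),$$

with an orthonormal teacher of the same width.

Tian (2017) observed that if student and teacher are orbits of the cyclic shift, gradient flow preserves this structure. The network is then a circular convolution with fully overlapping patches, followed by pooling. He proved convergence from $w^0=(x^0,y^0,\dots,y^0)$, written in the teacher's basis, when $x^0>y^0$. This start requires knowing the teacher. His Conjecture 2 asserts that convergence survives noise, and was proposed as a route to an initialization that does not use $w^*$.

We follow the noisy flow from beginning to end and obtain three results.

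**(1) A sharp threshold.** The conjecture holds when $(x^0-y^0)/\sigma$ exceeds $\sqrt{(8/\pi)\log K}$, where $\sigma$ is the noise level per coordinate, and it fails below this value. The noise may therefore exceed the signal in norm by a factor of order $\sqrt{K/\log K}$.

**(2) A teacher-independent initialization.** From a Gaussian $w^0$, the flow recovers the teacher with probability tending to $1/2$. This extends Tian's probability-$1/2$ guarantee for one node to $K$ interacting nodes. It needs no extra width, regularization or change to the update.

**(3) A selection rule.** The outcome is decided by the largest entry of the phase correlation between $w^0$ and $w^*$. Its position gives the permutation, its sign decides success, and its size gives the length of the plateau.

The conjecture is written for a single vector $w^0$, whose shifts are the nodes, and we read it that way. Independent noise of comparable size on each node is a different problem, which we do not solve.

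## 2. Related Works

At matching width, local convergence is known (Zhong et al., 2017; Li and Yuan, 2017). Li et al. (2026) recently analyzed the full trajectory for $K=2$. For larger $K$ there are spurious minima (Safran and Shamir, 2018; Arjevani and Field, 2021; Huang et al., 2026), so avoiding saddles is not enough. Plateaus followed by specialization were described by Saad and Solla (1996). Global results for orthogonal teachers use over-parameterization, together with other activations, modified updates or weight decay (Li et al., 2020; Ren et al., 2025; Zhou et al., 2026).

For one convolutional filter, Brutzkus and Globerson (2017) prove global convergence for disjoint patches and show that overlap can create traps. Du et al. (2018a) allow overlap when the patches are strongly correlated. Our patches overlap completely and are nearly orthogonal. Restarting with flipped signs was used by Du et al. (2018b).

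That the largest initial correlation wins is familiar from tensor problems (Ben Arous et al., 2024; Ren et al., 2025). Here the interaction between student nodes is much stronger than the signal, and it changes the correlations before they compete. The last stage of our flow resembles the synchronization of limit-cycle oscillators (Matthews et al., 1991).

## 3. Problem Definition

Vectors are indexed by $\mathbb Z_K$, and $P$ is the cyclic shift. The teacher $g^*$ has weights $P^jw^*$, assumed orthonormal. For $\mathbf x\sim\mathcal N(0,I_K)$, let

$$J=\tfrac12\mathbb E\,(g(\mathbf x)-g^*(\mathbf x))^2,\qquad \dot{\mathbf w}_j=-2\pi\nabla_{\mathbf w_j}J .$$

We start from $\mathbf w_j=P^jw^0$, where

$$w^0=x^0w^*+y^0\sum_{j\ne0}P^jw^*+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim\mathcal N(0,\sigma^2I).$$

Then $\mathbf w_j=P^jw$ at all times. We assume $0\le y^0\le x^0\le1$, $\sigma\le1$ and $x^0-y^0+\sigma\ge K^{-A}$ for some fixed $A$. All parameters may depend on $K$. Put

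$$s=\frac{x^0-y^0}{\sigma},\qquad s_c=\sqrt{\frac8\pi\log K}.$$

"With high probability" (whp) means with probability tending to one as $K\to\infty$.

Changing to the teacher's basis commutes with $P$. We may therefore take $w^*=\delta:=(1,0,\dots,0)$.

Write $\hat f_k=\sum_jf_je^{-2\pi ijk/K}$, and let $\mathrm{Av}$ denote the average over $k$. Thus $\|f\|^2=\mathrm{Av}|\hat f|^2$ and $\|\hat f\|_\infty\le\|f\|_1$. Scalar functions act entrywise, $*$ is circular convolution, and $f^\circ$ is $f$ with entry $0$ set to zero.

## 4. The Analytical Formula

Let

$$n=\|w\|,\quad u=w/n,\quad m=\textstyle\sum_ju_j,\quad \rho_j=u^\top P^ju,\quad a_k=|\hat u_k|.$$

The ReLU kernel (Cho and Saul, 2009) is

$$H(x)=\sqrt{1-x^2}+x\left(\tfrac\pi2+\arcsin x\right)=1+\tfrac\pi2x+\tfrac12x^2+\Psi(x).$$

Put $\chi(x)=\Psi'(x)=\arcsin x-x$. Then $\chi(x)=x^3/6+O(x^5)$ and $|\chi(x)|\le|x|^3$. The vector $w$ follows the gradient flow of $L=2\pi J/K$, which equals

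$$L=\tfrac K2(n-1)^2+\tfrac\pi4(nm-1)^2+\tfrac14\|n\rho-\delta\|^2+\tfrac{n^2}2\sum_j\Psi(\rho_j)-n\sum_j\Psi(u_j)+\tfrac12\Psi(1).\tag{1}$$

**Theorem 1.** *Let a prime denote $n$ times the time derivative. Then*

$$n'=n\sum_j\left[H(u_j)-nH(\rho_j)\right],\tag{2}$$

$$\hat u_k'=(\Lambda-na_k^2-n\gamma_k)\,\hat u_k+F_k+\tfrac\pi2K(1-nm)\,1_{k=0}.\tag{3}$$

*Here $F=\widehat{\chi(u)}$, the vector $\gamma=\widehat{\chi(\rho^\circ)}$ is real, and*

$$\Lambda=n\|\rho\|^2+n\,\rho^\circ\!\cdot\chi(\rho^\circ)-u\cdot\chi(u)-\tfrac\pi2m(1-nm).$$

For $k\ne0$, the whole interaction between student nodes multiplies $\hat u_k$ by a real number. It drives the amplitudes $a_k$ toward $1$, which makes the nodes orthogonal, but it never turns a phase. Only the weak teacher force $F_k$ does that.

## 5. Critical Point Analysis

Apart from the mean term, (1) is even in $w$. This gives two kinds of attractors. Let $w^+=\delta$ and $w^-=-\delta+\frac2K\mathbf 1$.

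**Theorem 2.** *For every $C_0$ there are $d_0,C>0$ such that the following holds for large $K$. Suppose that from some time on,*

$$|n-1|,\,|m-1|\le C_0/K,\qquad \max_ka_k\le C_0,$$

*and that at this time $\|u\mp P^j\delta\|\le d_0$. Then after a further time $t$,*

$$\|w-P^jw^\pm\|\le C(e^{-t/5}+1/K),$$

*and the flow converges. With the upper sign, the limit is exactly $P^jw^*$. With the lower sign, it is a critical point with $J=\frac12-\frac1\pi+o(1)$.*

The second limit agrees in position and loss with the "type A" spurious minimum of Arjevani and Field (2021). We call it a *spurious point*.

## 6. Convergence Analysis

### 6.1 The noise threshold

**Theorem 3.** *Fix $\varepsilon>0$.*

1. *If $s\ge(1+\varepsilon)s_c$, then $w\to w^*$ whp.*
2. *If $s\le(1-\varepsilon)s_c$, then with probability $\frac12+o(1)$ the flow converges to $P^jw^*$ for some $j\neq0$. With probability $\frac12+o(1)$ it converges to a spurious point.*

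### 6.2 Which solution is selected

Define the *phase correlation* of the initialization with the teacher by

$$\xi^0_j=\frac1{\sqrt K}\Big(1+\sum_{k\ne0}\frac{\hat w^0_k\,\overline{\hat w^*_k}}{|\hat w^0_k|}\,e^{2\pi ijk/K}\Big).$$

Let $j_*$ maximize $|\xi^0_j|$, and put $T_*=6K/(\xi^0_{j_*})^2$.

**Theorem 4.** *Fix $\varepsilon>0$, and let $s=o(\sqrt K)$ with $|s/s_c-1|\ge\varepsilon$. The following hold whp.*

1. *If $\xi^0_{j_*}>0$, then $w\to P^{j_*}w^*$. Otherwise $w$ converges to a spurious point near $P^{j_*}w^-$.*
2. *On $[\varepsilon T_*,(1-\varepsilon)T_*]$, the loss is $J=\left(\frac{\pi-3}{4\pi}+o(1)\right)K$. From time $(1+\varepsilon)T_*$ on, $w$ is within $o(1)$ of its limit.*

**Corollary 5.** *Let $w^0\sim\mathcal N(0,\sigma^2I)$ with $K^{-A}\le\sigma\le1$. For every teacher as in Section 3, whp exactly one of the runs from $w^0$ and $-w^0$ converges to zero loss. Both leave the plateau at time $(3+o(1))K/\log K$.*

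The teacher is a nondegenerate minimum of $J$ in all $K^2$ weights, so its basin is open. A successful run therefore tolerates small perturbations that break the cyclic structure. We do not quantify their size.

### 6.3 The idea of the proof

First the norm and mean settle. Then the amplitudes equalize while the phases stay fixed, so $\sqrt K\,u$ becomes $\xi^0$. Discarding the amplitudes shrinks the signal from $s$ to $\frac{\sqrt\pi}2s$. The largest noise entry is about $\sqrt{2\log K}$, and equating the two gives $s_c$.

Next the entries race. In rescaled time each obeys $\dot\xi_j=\xi_j^3-b_j$, where $b$ is the force that keeps the nodes orthogonal. The direct bound on $b_j$ is of order $\sqrt K$, whereas the two leading entries differ by about $1/\sqrt{\log K}$. We control $b$ by proving that the flow is Lipschitz on its own well-behaved trajectories and applying concentration of measure. An exponential tilt then shows that all leading entries feel nearly the same force, so the leader keeps its lead.

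Finally the winning entry aligns all the phases, and Theorem 2 applies. Complete proofs are in the Supplementary Materials.

## 7. Conclusion and Future Work

For the cyclic model we located the noise threshold in Tian's conjecture, gave an initialization independent of the teacher, and identified the solution that is selected. The window $s\sim s_c$, non-orthonormal teachers and finite samples remain open. So does independent noise on every node, where $K$ races run at once and each may end with the wrong sign.

# Supplementary Materials

Below, $t$ is the clock of the primed equations. Lemma 1 shows that it agrees with the original time up to a factor $1+O(1/K)$ and an additive $o(1)$.

Constants $C,c$ may depend on $A$ and $\varepsilon$. Derivatives of norms and maxima are one-sided. When we assume a bound and then improve it, we mean the usual argument up to the first time it fails.

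## A. The Analytical Formula

**Proof of Theorem 1.** Substitute $\pi-\theta=\frac\pi2+\arcsin\cos\theta$ in the gradient formula of Tian (2017). Up to a multiple of $u$,

$$\dot w=\tfrac\pi2(1-nm)\mathbf 1+\chi(u)-n(\arcsin\rho)*u.\tag{4}$$

The projection of this vector orthogonally to $u$ is $u'$. Now use $\arcsin\rho=\rho+\chi(\rho^\circ)+\chi(1)\delta$, $\hat\rho_k=a_k^2$ and $(f*u)\cdot u=f\cdot\rho$. This gives (3), and $\gamma$ is real because $\rho_{-j}=\rho_j$. Equation (2) is $n'=-n\,\partial_nL$. ∎

The loss is $C^2$ for $w\ne0$ (Safran and Shamir, 2018). Also

$$\sum_jH(u_j)=(1+o(1))K,\qquad K\le\sum_jH(\rho_j)\le\pi K.\tag{5}$$

So $n$ stays away from $0$ and $\infty$, and the flow exists for all time.

## B. Critical Point Analysis

**Proof of Theorem 2.** Take $j=0$ and let $\varsigma=\pm1$ be the sign. Put $d=\|u-\varsigma\delta\|$ and $\varsigma\hat u_k=1+v_k$.

For small $d$ we have $|u_0|=1-d^2/2$ and $\|u^\circ\|,\|\rho^\circ\|\le Cd$. With $h=\chi(|u_0|)$, it follows that

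$$\varsigma F_k=h+O(d^3),\qquad \gamma_k=O(d^3),\qquad \Lambda=n-h+O(d^2+|1-nm|).$$

So for $k\ne0$,

$$v_k'=-n(|1+v_k|^2-1)(1+v_k)-hv_k+O(d^2+|1-nm|).$$

Every complex $v$ satisfies

$$(|1+v|^2-1)\operatorname{Re}[(1+v)\bar v]=\left(|v|^2+\tfrac32\operatorname{Re}v\right)^2-\tfrac14(\operatorname{Re}v)^2\ge-\tfrac14|v|^2.$$

Since $\chi(1)>0.57$, for small $d$ we obtain

$$|v_k|'\le-0.3|v_k|+C(d^2+|1-nm|).\tag{6}$$

Let $V^2=K^{-1}\sum_{k\ne0}|v_k|^2$, so that $d^2=V^2+(m-\varsigma)^2/K$. Then $V'\le-V/4+C/K$. This keeps $d$ small and gives the stated rate.

Bounded gradient trajectories of a $C^1$ function definable in an o-minimal structure converge (Kurdyka, 1998). This applies to $L$, which is built from algebraic functions and $\arcsin$. At the limit, (6) gives $|v_k|\le C(d^2+|1-nm|)=O(1/K)$ for $k\ne0$.

Suppose $\varsigma=1$, and let $e=\max_k|v_k|$, including $k=0$. Then $d\le e=O(1/K)$. At the limit, (3) with $k=0$ gives $|1-nm|\le Ce/K$. Equation (2) then gives $|n-1|\le Ce/K$, so $|v_0|\le Ce/K$. Altogether $e\le C(e^2+e/K)$. Hence $e=0$ and $w=\delta$.

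Suppose $\varsigma=-1$. Then $\|\rho^\circ\|=O(1/K)$ and $|u_0|=1-2/K+O(K^{-2})$, and (2) gives $n=1+O(K^{-2})$. By (1), $L=(2\chi(1)+o(1))/K$. This is the stated loss. ∎

## C. The Norm and the Mean

Define $\lambda$ by $\mathbb P(|\mathcal N(0,1)|>\lambda)=1/K$. Then $\lambda\sim\sqrt{2\log K}$ and $Ke^{-\lambda^2/2}\le2\lambda$. For $k\neq0$ write $\hat{\boldsymbol\epsilon}_k=\sigma\sqrt K\,G_k$, and put

$$\zeta_k=\frac{x^0-y^0+\sigma\sqrt K\,G_k}{\sqrt{(x^0-y^0)^2+K\sigma^2}},\qquad \beta_0=\min\Big\{1,\frac{s+\lambda^{12}}{\sqrt K}\Big\}.$$

Call the modes $0<k<K/2$ *free*. Their $G_k$ are independent standard complex Gaussians. The modes $0$ and, for even $K$, $K/2$ are real.

**Lemma 1.** *Let $t_0=\lambda^3/K$. Whp there are real numbers $\kappa_k=1+O(\lambda^3/\sqrt K)$ such that*

$$\hat u_k(t_0)=\kappa_k\zeta_k+O(\lambda^3\beta_0^2/\sqrt K)\qquad(k\ne0).$$

*For all $t\ge t_0$,*

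$$n,m=1+O(1/K),\qquad \|\rho\|,|\Lambda|\le C,\qquad a_k\le C(1+|\zeta_k|).$$

*For $t\ge t_0+1$, all $a_k\le C$.*

**Proof.** Whp $|\log n(0)|\le C\log K$. By (2) and (5), $n$ enters $[\frac14,2]$ by time $C(\log K)/K$ and stays there. They also give $\int_0^{t_0}n\le Ct_0$.

Write $u=\frac mK\mathbf1+rp$, with $p\perp\mathbf1$ a unit vector. Let $\rho^p$ be the autocorrelation of $p$, so that $\rho_j=1-r^2+r^2\rho^p_j$. Put

$$\mathbf b=\arcsin\rho-\arcsin(1-r^2)\mathbf1,\qquad \mathbf c=\chi(u)-\chi(m/K)\mathbf1.$$

The map $x\mapsto\arcsin(1-r^2+r^2x)$ has derivative at most $r/\sqrt{1-x^2}$, so $|\mathbf b_j|\le\frac\pi2|\rho^p_j|$. Also $\|\mathbf c\|\le Cr\|u\|_\infty^2$. By (4), $p'$ is the projection of $\mathbf c/r-n\,\mathbf b*p$ orthogonally to $p$ and $\mathbf1$.

Assume $\|\rho^p\|^2=\mathrm{Av}|\hat p|^4\le C$ and $\|p\|_\infty\le C\beta_0$. Both hold initially whp. For $k\ne0$, the derivative $\hat p_k'$ is then $\hat p_k$ times a real number of size $C(1+n)\sqrt K$, plus $O(\sqrt K\beta_0^2)$. Integrating over $[0,t_0]$ gives the stated formula for $\hat p$ and preserves both assumptions.

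We have $\sum_j\arcsin\rho_j\ge0$ by the Schur product theorem. So when $|m|\ge8$, (4) gives

$$\big(\log(|m|/r)\big)'\le\tfrac\pi2K\left(\tfrac18-n\right)+C(1+n).$$

Initially $|m|/r\le K^C$. Hence $|m|\le8$ from a time $C(\log K)/K$ on. Then $\|\rho\|\le C$, and Theorem 1 gives

$$n'=n[K(1-n)+O(1)],\qquad m'=\tfrac\pi2K(1-nm)+O(1).\tag{7}$$

Thus $n,m,r=1+O(1/K)$ at $t_0$, and $L(t_0)\le C$.

Since $L$ decreases, (1) bounds $|m|$ and $\|\rho\|$ at all later times. So (7) persists. Finally, (3) gives $a_k'\le C(1+a_k)-a_k^3/2$ for $k\ne0$, which yields both bounds on $a_k$. ∎

## D. Equalizing the Amplitudes

In Sections D–F we assume $s=o(\sqrt K)$, so $\beta_0\to0$.

Call $v$ *flat* if $\|v\|_\infty\le K^{-0.49}$ and $\|\widehat{v^3}\|_\infty\le K^{-0.99}$. For flat $v$,

$$|\chi(u_j)-\chi(v_j)|\le C\big(v_j^2|u_j-v_j|+|u_j-v_j|^3\big).$$

Suppose $K^{-1/2}\le\beta\le1$ and $u$ is within $\beta^{0.9}$ of a flat vector. Summing over $j$ gives

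$$\|F\|_\infty\le C\varphi(\beta),\qquad \varphi(\beta):=\beta^{2.7}+\beta^{0.9}K^{-0.48}\le2\beta^{1.85}.\tag{8}$$

For a vector $z$ whose Fourier coefficients have equal modulus, define the orthogonal map $R_z$ by

$$\widehat{R_zf}_k=(\hat z_k/|\hat z_k|)^2\,\overline{\hat f_k}.$$

The map $\frac12(I-R_z)$ projects onto the directions that change only phases.

Call $k\ne0$ *regular* if $|\zeta_k|\ge\beta_0^{1.5}$. Whp the mode $K/2$ is regular. By Markov's inequality, whp at most $K\beta_0^{2.9}$ nonzero modes are irregular, and

$$\mathrm{Av}\big(|\zeta|^{-2}1_{\rm regular}\big)\le\beta_0^{-0.1}.\tag{9}$$

**Lemma 2.** *Let $t_1=t_0+8\log(1/\beta_0)$. Whp there is a path $z(t)$, starting at $t_1$, with $|\hat z_k|=1$ and*

$$\|z(t_1)-\xi^0/\sqrt K\|\le\beta_0^{1.7},$$

*which has the following property. Let $\beta(t)=\max\{\beta_0,\max_{[t_1,t]}\|z\|_\infty\}$. As long as $\beta\le c$ and $z$ is within $\frac12\beta^{0.9}$ of a flat vector,*

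$$\max_{k\text{ regular}}|a_k-1|\le C\varphi(\beta),\qquad \|u-z\|\le C\beta^{1.45},\qquad \big\|z'-\tfrac1{12}(I-R_z)z^3\big\|\le C\beta^{3.4}.$$

**Proof.** *Step 1: a family of flat vectors.* For $A_1,A_2\ge0$ with $c\le A_1+A_2\le C$, put

$$\Phi(Z)=Z/\sqrt{A_1+A_2|Z|^2}.$$

Define $v$ by $\hat v_k=\Phi(G_k)$ and $\hat v_0=0$. We claim that whp every such $v$ is flat, and its autocorrelation satisfies $\|(\rho^v)^\circ\|_\infty\le K^{-0.49}$.

The bounds on $\|v\|_\infty$ and $\rho^v$ follow from Bernstein's inequality. For the remaining bound, write

$$\widehat{v^3}_k=K^{-2}\sum_{k_1+k_2+k_3=k}\hat v_{k_1}\hat v_{k_2}\hat v_{k_3}.$$

Multiply each conjugate pair of modes by an independent sign, which preserves the law. The sum becomes a cubic polynomial in the signs. Only $O(K)$ triples repeat a sign, and every other monomial occurs $O(1)$ times. When $\max|G_k|\le2\lambda$, its $L^2$ norm is therefore $O(\lambda^3/K)$, and hypercontractivity gives the bound.

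Each failure probability is superpolynomially small. So the bounds hold on a polynomially fine net of $(A_1,A_2)$. They extend to all values because $\min|G_k|\ge K^{-2}$ whp.

*Step 2: the interval $[t_0,t_1]$.* Use the actual $\Lambda(t)$ and $n(t)$. While $\frac12\le\Lambda\le C$, the flow map of $Z'=(\Lambda-n|Z|^2)Z$ from time $t_0$ is such a $\Phi$, with $A_1\le e^{-(t-t_0)}$. For regular $k$ let $\theta_k=\log(\hat u_k/\Phi(\zeta_k))$.

Assume $\|u-v\|\le\beta_0^{0.9}$ and $|\theta_k|\le1$. Then $\Lambda\ge\frac12$ and (8) holds. Both $\|\rho-\rho^v\|_\infty$ and $\|\rho-\rho^v\|^2$ are at most $C\|u-v\|$, by Cauchy–Schwarz and $\mathrm{Av}|G|^6\le C$. Hence

$$|\gamma_k|\le\|\rho^\circ\|_3^3\le C(K^{-0.49}+\beta_0^{1.8})\le C\beta_0^{0.98}.$$

Now

$$\theta_k'=-n\big(a_k^2-|\Phi(\zeta_k)|^2\big)-n\gamma_k+F_k/\hat u_k.$$

The first term is real, with sign opposite to $\operatorname{Re}\theta_k$. Also $|\Phi(\zeta_k)|\ge c\min(1,|\zeta_k|)$. With Lemma 1 this gives

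$$|\operatorname{Im}\theta_k|\le\beta_0^{1.8}(1+|\zeta_k|^{-1}),\qquad |\operatorname{Re}\theta_k|\le\beta_0^{0.95}+\beta_0^{1.8}(1+|\zeta_k|^{-1}).$$

Moreover,

$$|\Phi(\zeta_k)-\Phi(G_k)|\le C\beta_0(1+|\zeta_k|)(1+|\zeta_k|^{-1}).$$

Irregular modes are bounded and contribute $C\beta_0^{1.45}$ in norm. Using (9), we get $\|u-v\|\le C\beta_0^{0.95}$ and $\theta_k=o(1)$. This improves both assumptions.

Let $\hat z_0=1$, and let $\hat z_k=\hat u_k/a_k$ on regular modes. On irregular modes, start from $\zeta_k/|\zeta_k|$ at time $t_1$ and solve the corresponding components of $z'=\frac1{12}(I-R_z)z^3$. The bound on $\operatorname{Im}\theta_k$ and (9) give the claim about $z(t_1)$.

*Step 3: later times.* Let $\alpha=\log(\max a_k/\min a_k)$, taken over regular modes. Step 2 gives $\alpha=o(1)$ at the midpoint of $[t_0,t_1]$.

While $\alpha$ is small, $\mathrm{Av}\,a^2=1$ gives $|a_k-1|\le C(\alpha+\varphi(\beta_0))$ on regular modes. Since $\|\rho^\circ\|^2=\mathrm{Av}(a^2-1)^2$, we get $|\gamma_k|\le C(\alpha^3+\beta_0^4)$. By (3),

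$$\alpha'\le-\alpha+C\|F\|_\infty+C\beta_0^4.$$

Together with (8), this gives the first bound of the lemma from $t_1$ on. The second follows by adding the irregular modes, and it keeps (8) applicable.

On regular modes, $\hat z_k'=i\hat z_k\operatorname{Im}(F_k\overline{\hat z_k})/a_k$. So the error in the third bound is at most

$$C\|\chi(u)-z^3/6\|+C\varphi(\beta)^2\le C\beta^{3.4}.\qquad∎$$

## E. The Flow from Uniform Phases

Let $\mathbb T=\{\xi\in\mathbb R^K:|\hat\xi_k|=\sqrt K\text{ for all }k\}$. Under Haar measure, the free phases are independent and uniform, and the real modes have fair signs. In particular $\mathbb Ee^{x\xi_j}\le e^{x^2/2}$.

A phase whose density is bounded below is a Lipschitz image of a Gaussian, and the real modes move $\xi$ by only $O(1)$. So under Haar measure, or any product law with such phases, every 1-Lipschitz $f$ satisfies

$$\mathbb P(|f-\mathbb Ef|>x)\le Ce^{-cx^2}.\tag{10}$$

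Put $\nu_\xi=\xi*\xi/\sqrt K\in\mathbb T$, so that $(R_\xi)_{ij}=(\nu_\xi)_{i+j}/\sqrt K$. For $\xi,\eta\in\mathbb T$ and $D=\|\xi-\eta\|$, Parseval's identity gives $\|\nu_\xi-\nu_\eta\|\le2D$ and

$$\|(R_\xi-R_\eta)f\|\le\frac{2D\|\hat f\|_\infty}{\sqrt K},\qquad \|(R_\xi-R_\eta)f\|_\infty\le\frac{2D\|f\|}{\sqrt K}.\tag{11}$$

Dots now denote derivatives in $\tau=(t-t_1)/(12K)$. Set

$$T=\frac1{2\lambda^2},\qquad \omega=\sqrt{\log\lambda},\qquad \ell=\frac{\omega}{\lambda^4}.$$

Fix a constant $C_1\ge1$. For $0\le\tau\le T+\ell$, define

$$E(\tau)=\max\Big\{C_1\lambda,\ \big(2\max(T-\ell-\tau,\ \ell)\big)^{-1/2}\Big\},\qquad B(\tau)=\frac{\omega^{1/4}E^3}{\lambda^2}.$$

Direct integration gives

$$e^{\int_0^\tau3E^2}\le C(E/\lambda)^3,\qquad \int E^3=o(\lambda^2),\qquad \int B=o(1),\qquad \int BE^{-3}=o(\ell).\tag{12}$$

For a scalar function $x(\tau)$, call $\Theta=\tau+1/(2x^2)$ its *predicted blow-up time*. If $\Theta\le T+6\ell$, then $|x|\ge cE$. This proves the following observation.

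**(O)** *If $\dot x=x^3+e$ and $\int|e|E^{-3}=o(\ell)$, then $\min(\Theta,T+6\ell)$ changes by $o(\ell)$. In particular, $\Theta(0)>T+5\ell$ implies $|x|<E$ throughout.*

Let $q(x)$ be the cube of $x$ after $x$ has been clipped to $[-E,E]$. The *reference flow* on $\mathbb T$ is

$$\dot\eta=q(\eta)-b,\qquad b=R_\eta q(\eta).$$

Call $j$ a *contender* if $1/(2\eta_j(0)^2)\le T+5\ell$.

**Lemma 3.** *For Haar-distributed $\eta(0)$, the following hold whp on $[0,T+\ell]$.*

**(a)** *The quantities $\|b\|_\infty$, $\|\nu_\eta\|_\infty$ and $\|\widehat{q(\eta)}\|_\infty/\sqrt K$ are at most $B$. Also $\|\eta\|_\infty\le\lambda^2$ and $\|\eta-\eta(0)\|\le C\sqrt K/\lambda^2$.*

**(b)** *If $\xi\in\mathbb T$ and $\|\xi-\eta\|\le K^{0.1}$, then $\|R_\xi q(\xi)-b\|_\infty\le C\|\xi-\eta\|$.*

**(c)** *There are at most $\lambda^{1.2}$ contenders, and no other entry reaches $E$. The smallest of the numbers $1/(2\eta_j(0)^2)$ is within $\ell/10$ of $T$, and the next is larger by at least $\lambda^{-4.1}$.*

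**(d)** *There is a deterministic function $\bar b$, with $|\bar b|\le B$, such that every contender satisfies*

$$\int\big|\operatorname{sign}(\eta_j(0))\,b_j-\bar b\big|\,E^{-3}\,d\tau\le\lambda^{-4.5}.$$

By (a) and (c), $\eta/\sqrt K$ is flat.

**Proof.** Write $\nu=\nu_\eta$. Call a starting point *tame* if

- $\|\eta\|_\infty\le2\lambda$ and $\|\nu\|_\infty\le2\lambda$;
- $\sum\eta_j^8\le CK$ and $\sum\nu_j^4\le CK$;
- at most $K^{1/5}$ entries of $|\eta|$ exceed $0.9\lambda$.

This holds whp, by the moment bound and (10). Let $\mathcal G_\tau$ be the set of tame points for which the three bounds by $B$ hold on $[0,\tau)$. The flow commutes with shifts, reflections and $\eta\mapsto-\eta$. So $\mathcal G_\tau$ is invariant under these maps.

*Step 1: consequences of $\mathcal G_\tau$.* Since $\int B=o(1)$, comparison with $\dot x=x^3$ shows that entries starting below $0.9\lambda$ satisfy

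$$|\eta_j|\le3(|\eta_j(0)|+1)\le3\lambda.$$

By (12), all entries stay below $\lambda^2$. Hence $\sum\eta_j^8\le CK$ and $\|q(\eta)\|\le C\sqrt K$. It follows that $\eta$ and $\nu$ move by at most $C\sqrt K/\lambda^2$.

We deduce that for every $i$,

$$\sum_j\nu_{i+j}^2(1+\eta_j^4)\le CK.\tag{13}$$

Indeed, entries above $3\lambda$ contribute at most $K^{1/5}\lambda^C$. For the others, split $\nu$ into $\nu(0)$ and its increment. Bound the first part by Cauchy–Schwarz, and the second by $C\lambda^4\cdot K/\lambda^4$.

For $\Delta=\xi-\eta$ we have

$$|q(\xi_j)-q(\eta_j)|\le C(1+\eta_j^2)|\Delta_j|+3E^2\Delta_j^2.$$

Now write $R_\xi q(\xi)-b=R_\eta(q(\xi)-q(\eta))+(R_\xi-R_\eta)q(\xi)$. Equations (11) and (13) give (b). The same estimate shows that the coordinates of $\hat q/\sqrt K$ change by at most $C\|\Delta\|$ when $\|\Delta\|\le K^{0.1}$. So do those of $\nu$.

*Step 2: stability.* Take two solutions $\eta,\tilde\eta$ starting in $\mathcal G_\tau$. Let $S$ be the set of entries where either starts above $0.9\lambda$ in absolute value. The $S\times S$ block of $R_\eta$ has norm at most $|S|B/\sqrt K\le K^{-1/4}$.

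The difference $\Delta=\tilde\eta-\eta$ satisfies

$$\dot\Delta=(I-R_\eta)\big(q(\tilde\eta)-q(\eta)\big)-(R_{\tilde\eta}-R_\eta)q(\tilde\eta).$$

Let $D=\|\Delta\|$, and let $D_S$ be the norm of its restriction to $S$. Then

$$\dot D_S\le3E^2D_S+C(\lambda^2+B)D,\qquad \dot D\le6E^2D_S+C(\lambda^2+B)D.$$

Apply Gronwall's inequality to $\max(D_S,D/2)$. By (12),

$$D(\tau)\le C(E/\lambda)^3D(0).\tag{14}$$

*Step 3: concentration.* Consider the following functions of the starting point, evaluated at time $\tau$ and clipped to $[-B,B]$:

- the entries $b_j$;
- the real and imaginary parts of $\widehat{q(\eta)}_k/\sqrt K$;
- the differences $\nu_i-\nu_{i+2l}$.

By Step 1 and (14), each is $C(E/\lambda)^3$-Lipschitz on $\mathcal G_\tau$. For pairs at distance above $K^{0.1}$ at time $\tau$, this follows from the clipping.

Each function changes sign under an isometric involution that preserves Haar measure and $\mathcal G_\tau$. For the first two kinds it is $\eta\mapsto-\eta$. For the third it is $\eta_j\mapsto\eta_{i+l-j}$.

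Extend the function to $\mathbb T$ with the same Lipschitz constant, and take its odd part under the involution. This is still an extension, and it has mean zero. By (10), the subset of $\mathcal G_\tau$ where its absolute value exceeds $B/4$ has probability at most $Ce^{-c\sqrt\omega\lambda^2}$. This is superpolynomially small.

Since $\|\nu\|^2=K$, for each $i$ there is an $l$ with $|\nu_{i+2l}|\le\sqrt2$. So outside these exceptional sets, all three quantities in (a) are at most $B/2$ at time $\tau$. Their time derivatives are at most $K^3$. Induction over a time grid of mesh $K^{-5}$ proves (a) and (b).

*Step 4: extreme entries.* The expected number of contenders is at most $2Ke^{-\lambda^2/2+5\omega}=\lambda^{1+o(1)}$. By (O), no other entry reaches $E$.

The vector $\eta(0)$ is a normalized sum of about $K/2$ independent centered vectors with bounded entries, and its covariance is $I$. For such sums, the probabilities of all hyperrectangles agree with those under $\mathcal N(0,I)$ up to $O((\log^7K/K)^{1/6})$ (Chernozhukov et al., 2017, Proposition 2.1). Hence $\max|\eta_j(0)|=\lambda+O_{\mathbb P}(1/\lambda)$. This locates the smallest predicted time.

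For the gap, split the indices into two classes. In the Gaussian case the two class maxima are independent, with densities $O(\lambda)$ on $[\lambda-2,\lambda+2]$. Consider the event that both lie in $[\lambda-1,\lambda+1]$ and differ by at most $2\lambda^{-1.1}$. Covering it by $\lambda^{O(1)}$ small rectangles shows that it has probability $O(\lambda^{-0.1})$ for $\eta(0)$ as well. A random split separates the top two entries with probability $1/2$. This proves (c).

*Step 5: tilting.* Extend $b_0(\tau)$ from $\mathcal G_{T+\ell}$ to a $C(E/\lambda)^3$-Lipschitz function $\tilde b(\tau)$ bounded by $B$. Tilt Haar measure by $e^{\lambda\eta_0(0)}$. The tilted law is a product law to which (10) applies. Let $\bar b(\tau)$ be the tilted mean of $\tilde b(\tau)$, and put

$$Z=T^{-1}\int(\lambda/E)^3\,|\tilde b-\bar b|\,d\tau.$$

The function $Z$ is $C$-Lipschitz and has tilted mean at most $C$. Undoing the tilt gives

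$$\mathbb P\big(\eta_0(0)\ge\lambda-\lambda^{-1/2},\ Z>\sqrt\lambda\big)\le Ce^{-\lambda^2/2+\sqrt\lambda-c\lambda}=o(1/K).$$

Every contender has $|\eta_j(0)|\ge\lambda-\lambda^{-1/2}$. A union bound over shifts and signs proves (d). ∎

## F. The Race

**Lemma 4.**

**(a)** *Let $s\le(1-\varepsilon)s_c$. Every shift-invariant event of Haar probability $1-o(1)$ holds whp for $\xi^0$. The sign of $\xi^0_{j_*}$ is asymptotically fair, and $j_*\ne0$ whp.*

**(b)** *Let $s\ge(1+\varepsilon)s_c$. Whp $\xi^0_0=(1+o(1))\frac{\sqrt\pi}2s$, and all other entries have size at most $(1+o(1))\lambda$. There is a coupling with a Haar vector $\eta(0)$ such that $\|\xi^0-\eta(0)\|\le Cs$.*

**Proof.** Put $r=s/\sqrt K$. Relative to the uniform law, each free phase has density

$$f(\phi)=e^{-r^2}\,\mathbb Ee^{2r|G|\cos\phi}=1+\sqrt\pi\,r\cos\phi+O(r^2).$$

Bernstein's inequality gives the entries in (b). The quantile coupling moves each free phase by $O(r)$, which gives the distance.

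For (a) we use a truncated second moment. Let

$$M_j=\prod_{k\text{ free}}f(\phi_k+2\pi jk/K)$$

be the likelihood ratio for a signal at position $j$. For $i\ne j$, under Haar measure,

$$\mathbb EM_iM_j=\prod_{k\text{ free}}\Big(1+\tfrac\pi2r^2\cos\tfrac{2\pi(i-j)k}K+O(r^3)\Big)=1+o(1).$$

Under the law with density $M_j$, the variable $\log M_j$ has mean $\pi s^2/8+o(1)$ and variance $O(s^2)$. Here $\pi s^2/8\le(1-\varepsilon)\log K$.

Therefore $K^{-1}\sum_jM_j1\{M_j\le K^{1-\varepsilon/2}\}$ has Haar mean $1-o(1)$ and second moment $1+o(1)$. So after a uniformly random shift, the free phases are within $o(1)$ of uniform in total variation. Fixing the signs of the real modes multiplies failure probabilities by at most four. This proves the first claim.

By the gap in Lemma 3(c), the real modes do not affect the position or sign of the leader. That sign is therefore asymptotically fair. Finally, $|\xi_0^0|\le(1-\varepsilon/2)\lambda$ whp, so $j_*\neq0$. ∎

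Below the threshold, take $\eta(0)=\xi^0$ and $C_1=1$. Above it, take the coupled Haar vector and a large $C_1$. In both cases Lemma 3 holds whp.

**Lemma 5.** *For every small enough constant $\mu_2>0$, whp $\mu:=\|z\|_\infty$ reaches $\mu_2$ at a time $t_2=(1+o(1))T_*$. Until then, the maximum is attained at $j_*$ with its initial sign, and the bounds of Lemma 2 hold. Once $\mu\ge\lambda^{12}/\sqrt K$,*

$$c\mu^3\le\mu'\le C\mu^3,\qquad \|z-\eta/\sqrt K\|\le C\mu,\qquad \max_{j\ne j_*}|z_j|\le(\lambda^{-2}+\mu^{1/3})\,\mu.$$

**Proof.** Put $\xi=\sqrt Kz$, $X=\|\xi\|_\infty$ and $D=\|\xi-\eta\|$. The bounds on $D$ below keep Lemma 2 applicable, so

$$\dot\xi=(I-R_\xi)\xi^3+f,\qquad \|f\|\le CK^{3/2}\beta^{3.4}.$$

*First stage: $X\le\lambda^{10}$.* Here $\|f\|$ and $\|\xi(0)-\xi^0\|$ are at most $K^{-0.15}$. Let $p=\xi^3-q(\xi)$. By (11),

$$\dot D\le(6E^2+2B)D+2\|p\|+\|f\|.\tag{15}$$

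Suppose $D\le\lambda^{11}$ and $p$ has at most $\lambda^{1.2}$ nonzero entries. Then $\|R_\xi p\|_\infty\le\lambda^C/\sqrt K$, so Lemma 3(b) gives

$$\dot\xi_j=\xi_j^3-b_j+e_j,\qquad \|e\|_\infty\le CD+2K^{-0.15}.\tag{16}$$

*Below the threshold.* Assume that:

- only contenders reach $E$, and none does so before $T-2\ell$;
- $X\ge E/4$;
- $\dot X\ge X^3/2$.

The Gronwall factor in (15) is at most $\lambda^C$ overall, and $O(1)$ on $[T-2\ell,T+\ell]$. Also $\int\|p\|\le2\lambda^{0.6}X$. Therefore

$$D,\ \|e\|_\infty\le K^{-0.1}+C\lambda^{0.6}X\,1_{\tau\ge T-2\ell}.$$

After $T-2\ell$ we have $E=(2\ell)^{-1/2}$, and the integral of $X$ from then on is at most $C\sqrt\ell$. Hence $\int\|e\|_\infty E^{-3}\le\lambda^{-5}$.

Now (O) and Lemma 3(c) improve the first two assumptions, and (16) improves the third. They also show that $X$ reaches $\lambda^{10}$ at a time within $\ell/5$ of $T$.

Let $j\ne j_*$ be a contender. Let $\Gamma$ be the predicted blow-up time of $\xi_j$ minus that of $\xi_{j_*}$, and let $\varsigma_i$ be the sign of $\xi_i$. By (16),

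$$|\dot\Gamma|\le C\frac BE|\Gamma|+\frac C{E^3}\Big(|\varsigma_jb_j-\bar b|+|\varsigma_{j_*}b_{j_*}-\bar b|+\|e\|_\infty\Big).$$

By (12) and Lemma 3(c,d), $\Gamma\ge\lambda^{-4.1}/2$ throughout. So $j_*$ remains the leader, and all other entries stay below $\lambda^3$.

*Above the threshold.* Now $j_*=0$ and $X(0)\ge(1+\varepsilon/2)\lambda$. Work on $\tau\le T/(1+\varepsilon/2)$, where $E\le C\lambda$ and $B\le\lambda^{1.1}$.

Assume that only entry $0$ reaches $E$, and that $\dot X\ge X^3/2$. Then (15) and (16) give $D,\|e\|_\infty\le CX$. Hence

$$\dot X=(1+o(1))X^3,\qquad \int(B+\|e\|_\infty)=o(1).$$

The other entries stay below the solution of $\dot x=x^3$ started at $(1+o(1))\lambda$. For large $C_1$, that solution is below $C_1\lambda$ on our interval. This improves both assumptions, and $X$ reaches $\lambda^{10}$ inside the interval.

*Second stage: $X\ge\lambda^{10}$.* This stage starts at $\tau=0$ if $X(0)\ge\lambda^{10}$. By symmetry, take the leader to be at $0$ and positive. Put $Y=\|\xi^\circ\|_\infty$ and $\kappa=\lambda^{-2}+\mu^{1/3}$. For a constant $C_2>4$, assume

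$$Y\le\kappa X,\qquad D\le C_2X+\lambda^{11}.\tag{17}$$

Both bounds hold at the start. With $r=\xi^3-X^3\delta-q(\eta)$, we have

$$\dot\xi-\dot\eta=X^3(\delta-R_\xi\delta)+(I-R_\xi)r-(R_\xi-R_\eta)q(\eta)+f.$$

Lemma 3, (11) and (17) give

$$\|r\|\le C\kappa^2X^2D+\lambda^7,\qquad \|R_\xi\delta\|_\infty\le C\mu+K^{-0.4},$$

$$\|(R_\xi-R_\eta)q(\eta)\|\le\lambda^6X,\qquad \|f\|\le C\mu^{0.4}X^3+1,\qquad \|\dot\eta\|_\infty\le\lambda^7.$$

Also $\kappa D/X\le C\kappa+o(1)$. So for $\mu\le\mu_2$ with $\mu_2$ small,

$$\|\dot\xi-X^3\delta\|_\infty\le\kappa X^3/4,\qquad \dot D\le3X^3.$$

Thus $\dot Y\le\kappa\dot X/2$ and $\dot D\le4\dot X$, which preserves (17). This stage lasts at most $\lambda^{-20}$, so it ends before $T+\ell$.

Integrating $\dot X=(1+O(\kappa))X^3$ and adding the first stage gives a total of $\tau=(1+o(1))/(2X(0)^2)$. Since $t_1=o(T_*)$, we obtain $t_2=(1+o(1))T_*$. ∎

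## G. Aligning the Phases

By passing to subsequences, it suffices to treat two cases.

- **Case I:** $s=o(\sqrt K)$. Shift the leader to $0$ and make it positive. For $k\ne0$, equation (3) is unchanged by this if we keep the same $\Lambda(t)$ and $n(t)$.
- **Case II:** $s/\sqrt K$ has a limit in $(0,\infty]$. Put $t_2=t_0$.

**Lemma 6.** *For every $d_0>0$, whp $\|u-\delta\|\le d_0$ at some time in $[t_2+1,\ t_2+O(1)]$.*

**Proof.** Let $h=\chi(u_0)$, and let $S_t$ be the flow map of

$$Z'=h+(\Lambda-n|Z|^2)Z.\tag{18}$$

Two solutions separate at logarithmic rate at most

$$\Lambda-\tfrac n2\big(|Z_1|^2+|Z_2|^2\big)\le C.\tag{19}$$

We compare $\hat u_k$ with $S_tZ_k$, for initial values $Z_k$ with a common law $Q$.

In Case I, fix a constant $0<\mu_1<\mu_2$ and start (18) when $\mu=\mu_1$. Take $Z_k=\hat\eta_k(0)/\sqrt K$, after the shift and sign change. Here $Q$ is uniform on the unit circle.

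In Case II, start at $t_0$ and take $Z_k=\mu_0+\sqrt{1-\mu_0^2}\,G_k$, where $\mu_0=\lim\mathbb E\zeta_k>0$. Regard all $k\neq0$ as regular.

Put

$$D^2=K^{-1}\sum_{k\text{ regular}}|\hat u_k-S_tZ_k|^2.$$

Initially $D\le C\mu_1+o(1)$ in Case I, by Lemmas 2, 3(a) and 5. In Case II, $D=o(1)$ by Lemma 1.

*Step 1: the comparison.* Let $f$ be continuous, with at most quadratic growth. Truncation and Hoeffding's inequality give

$$\max_j\Big|\mathrm{Av}\big(f(Z_k)e^{2\pi ijk/K}\big)-1_{j=0}\int f\,dQ\Big|=o(1)\quad\text{whp}.\tag{20}$$

By a finite net, this is uniform over locally equi-Lipschitz families with a common growth bound. In Case I it holds for all shifts and both signs at once. So Lemma 4(a) applies to it below the threshold.

Taking $f=S_t$ and $f=|S_t|^2$ gives, on bounded time intervals,

$$\|u^\circ\|_\infty+\|\rho^\circ\|_\infty\le CD+o(1).\tag{21}$$

The terms of (3) omitted from (18) have root mean square at most $\|\chi(u^\circ)\|+n\|\gamma\|_\infty$. This is at most $C$ times the left side of (21). Hence $D'\le CD+o(1)$.

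In Case I we need a better bound while $\mu_1\le\mu\le\mu_2$. By Lemma 2, $\Lambda$ and the regular $a_k$ equal $1+O(\mu^{2.7})+o(1)$. Since $\mu$ increases, the radial part of (18) gives the same for $|S_tZ_k|$. So (19) is at most $C\mu^{2.7}+o(1)$.

By Lemma 5, $u^\circ$ is within $C\mu$ of a flat vector, and $\|u^\circ\|_\infty\le C\mu^{4/3}+o(1)$. Therefore

$$\|\chi(u^\circ)\|\le C\mu^{7/3}\|u^\circ\|_\infty+o(1),\qquad \|\gamma\|_\infty\le C\mu^5\|\rho^\circ\|_\infty+o(1).$$

Thus $D'\le C\mu^{7/3}D+o(1)$. Since $\mu'\ge c\mu^3$, the integral $\int\mu^{7/3}dt$ is bounded independently of $\mu_1$. Hence $D(t_2)\le C\mu_1+o(1)$.

Now let $\mu_1\to0$ slowly with $K$. In both cases, on every bounded interval after $t_2$,

$$D,\ \|u^\circ\|_\infty,\ \|\rho^\circ\|_\infty=o(1),\qquad \Lambda=\mathrm{Av}\,a^4-u_0h+o(1).\tag{22}$$

*Step 2: the force persists.* Put $I=\int_{t_2}^th$. We show that $h$ stays positive, and that $I$ exceeds any given constant in bounded time.

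In Case I, (1) and (22) give

$$L=\Psi(1)+\tfrac14\|\rho^\circ\|^2-\Psi(u_0)+o(1).$$

At $t_2$ we have $\|\rho^\circ\|^2\le C\mu_2^{5.4}+o(1)$, and $\Psi(x)\ge x^4/24$ always. Since $L$ decreases, $\Psi(u_0)\ge\mu_2^4/50$ afterwards. So $h\ge c$.

In Case II, work while $h\ge0$. We claim that for $\operatorname{Re}Z>0$,

$$\operatorname{Re}S_tZ+\operatorname{Re}S_t(-\bar Z)\ge0.\tag{23}$$

The function $-\overline{S_t(-\bar Z)}$ solves (18) from $Z$ with $-h$ in place of $h$. In the right half-plane, (18) is a cooperative system in the variables $(\operatorname{Re}Z,-|\operatorname{Im}Z|)$. By Kamke's comparison principle, the solution with $+h$ has the larger real part while both remain there. Once the solution with $-h$ leaves, it cannot return. This proves (23).

On the right half-plane, $Q$ dominates its mirror image. Let $Q_+\ne0$ be the excess. By (20) and (23),

$$u_0\ge\int\operatorname{Re}S_tZ\,dQ_+-o(1).$$

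Along a solution in the right half-plane, $|\arg Z|$ does not increase. By (22), $(\log|Z|)'\ge-h-o(1)$ whenever $|Z|\le1$. Hence $u_0\ge ce^{-I}-o(1)$ and $I'\ge ce^{-3I}$. This completes Step 2.

*Step 3: alignment.* Solutions of (18) satisfy $(\arg Z)'=-h\sin(\arg Z)/|Z|$, and $|S_tZ|\le C(1+|Z|)$. The law $Q$ gives no mass to $(-\infty,0]$.

Fix $\epsilon'>0$. By Step 2, after a bounded time,

$$\mathrm{Av}|\hat u-a|\le\epsilon',$$

and this persists on bounded intervals. Since $a_k\le C$ and $\mathrm{Av}\,a^2=1$, we then have $u_0\ge\mathrm{Av}\,a-\epsilon'\ge c$, with $c$ independent of small $\epsilon'$.

Averaging (3) and using (22),

$$u_0'\ge\chi(u_0)(1-u_0^2)+\mathrm{Av}\,a^4\,\mathrm{Av}\,a-\mathrm{Av}\,a^3-C\epsilon'-o(1).$$

Log-convexity of moments gives $\mathrm{Av}\,a^4\,\mathrm{Av}\,a\ge\mathrm{Av}\,a^3\,\mathrm{Av}\,a^2=\mathrm{Av}\,a^3$. So for small $\epsilon'$, the entry $u_0$ reaches $1-d_0^2/2$ in bounded time. ∎

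## H. Proof of Theorems 3 and 4 and Corollary 5

Lemmas 1 and 6 give the hypotheses of Theorem 2. In Case II the limit is $w^*$. In Case I it has the position and sign of the leader of $\xi^0$. This is Theorem 4(1), and Lemma 4 then gives Theorem 3.

In Case I, $T_*\to\infty$ and $t_1=o(T_*)$. By Lemma 5, $\mu=o(1)$ up to time $(1-\varepsilon)T_*$. On $[\varepsilon T_*,(1-\varepsilon)T_*]$, Lemma 2 and (1) therefore give

$$L=\Psi(1)+o(1)=\frac{\pi-3}2+o(1).$$

Lemma 6 and the rate in Theorem 2 complete Theorem 4(2).

For pure noise, replacing $w^0$ by $-w^0$ replaces $\xi^0$ by $-\xi^0+2K^{-1/2}\mathbf1$. By Lemma 3(c), whp the leader keeps its position and changes its sign. Its square is $(2+o(1))\log K$. Corollary 5 follows. ∎
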